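\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ddr}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\title{Noise recovery in quasi-Bayesian sequential deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quasi-Bayesian deconvolution turns Newton's recursive algorithm into a probability model for a stream $Y_n=X_n+Z_n$, by drawing each signal $X_n$ from the current estimate. The noise is thereby fed back into later signals, and we ask how much of it can be recovered. For nonparametric Gaussian location mixtures on a compact interval, and for every noise distribution, all of it can: the signal sequence determines each $Z_n$, and each observation is a function of the later ones. Our main result gives the exact exponent of the latter effect. For a learning rate of order $n^{-\gamma}$, and a class of noise distributions containing the Laplace and the Gaussian, the optimal error in reconstructing $Y_1$ from $Y_2,\ldots,Y_N$ is $N^{-\gamma/2+o(1)}$, and the corresponding mutual information is $(\gamma/2+o(1))\log N$. In a Bayesian mixture model this error is bounded away from zero and this information is bounded. We also prove that the law of the observations is asymptotically singular to every law of the form signal plus independent noise, and that noise distributions which are not translates of each other induce mutually singular priors, whatever the learning rates.
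\end{abstract}

\section{Introduction}

\subsection{Background and motivations}

In density deconvolution, the distribution of a signal is to be learned from the observations
\[
Y_n=X_n+Z_n,\qquad n\geq1,
\]
where the $Z_n$'s are i.i.d. with a known distribution. What qualifies the $Z_n$'s as noise is their independence from the signals $X_n$. It implies, in particular, that no amount of further data can locate $Y_1$ more precisely than the spread of $Z_1$ allows. This is so in the frequentist model, and in the Bayesian model under any prior.

\citet{FF24} proposed a sequential solution based on Newton's algorithm \citep{SM78,NQZ98}. Following \citet{FP20}, they attach to the algorithm a probability model, called the quasi-Bayesian learning process, in which each new signal is drawn from the current estimate. Under this model the estimates converge to a random mixing distribution $G$. The law of $G$ serves as a prior, and credible intervals and bands are statements about its conditional law given the data.

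The learning process has a feature that is absent from Bayesian deconvolution. The noise $Z_n$ enters $Y_n$, hence the estimate, hence the distribution of every later signal. Since the learning rate vanishes and the process is asymptotically exchangeable, one may expect this feedback to be a small effect, or one that a better construction of the latent variables would remove. This suggests the question studied here: how much of the noise can be read off from the rest of the process, and how fast?

\subsection{Preview of our contributions}

We work with a Gaussian location kernel and an initial guess having infinite compact support. First, for every noise distribution, we show that the feedback loses no information. The limit $G$ determines all the observations, in their order. Hence the signal sequence determines the noise sequence, and $Y_1$ is a function of any tail of the data. The effect cannot be removed: the total variation distance between the law of $(Y_1,\ldots,Y_N)$ and the set of all laws of the form signal plus independent noise, with arbitrarily dependent signals, tends to one. We also show that two implicit priors are either equal or mutually singular, and we determine when they are equal.

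Second, we find the exact polynomial rate of recovery, which is our main result. If the learning rate is of order $n^{-\gamma}$, with $\gamma\in(1/2,1]$, then, under mild conditions on the noise and the initial guess, $Y_1$ can be reconstructed from $Y_2,\ldots,Y_N$ with error $N^{-\gamma/2+o(1)}$. No method has error $o(N^{-\gamma/2})$. Thus, with the default learning rate $1/(1+n)$, a single missing observation can be estimated almost as well as a parameter of a regular model. The exponent is the same for Laplace noise, for Gaussian noise, and in the absence of noise. We further give a rate for recovering $Z_1$ from the signals alone, and we show that for $\gamma<1$ recovery from the observations is impossible in finite mixtures.

\subsection{Related work}

The closest work is \citet{FP20}. They prove that Newton's algorithm generates a conditionally identically distributed sequence in the sense of \citet{BPR04}, give conditions for $G$ to be absolutely continuous, and obtain a Gaussian approximation of its conditional law. \citet{FF24} extend this approximation to the deconvolved density. Little else seems to be known about the law of $G$; see \citet{BDLPR} for the general problem of identifying the prior behind a predictive rule, and \citet{FHW23} for martingale posteriors. Recent work treats the gradient-flow structure of the algorithm \citep{Flo26}, its frequentist merging with Bayes procedures \citep{FF26}, and the calibration of predictive inference \citep{FW26}. The dependence of the estimate on the order of the data is well known \citep{TMG09,DM19}. To our knowledge, neither the recoverability of an observation from the others nor its rate has been studied for this process.

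Our qualitative results have analogues elsewhere, namely the mutual singularity of Dirichlet processes \citep{KH73} and the rigidity of point processes \citep{GP17}. The proofs borrow several devices. Relative entropy is the usual Lyapunov function for Newton's algorithm \citep{TMG09,MT09}; here it is applied to two runs on the same data. We also use the perturbation argument of \citet{HS87}, an exponential supermartingale of \citet{BT08}, square roots of likelihood ratios as in \citet{Wal04}, Hermite moment estimates as in \citet{WY20}, and the exchange of the truth with a conditional draw, known as the Nishimori identity \citep{ZK16}. The new ingredients are a unique factorization of the density of $G$ (Lemma~\ref{lem:unique}) and an inequality that limits how fast the algorithm can forget (Lemma~\ref{lem:key}).

\subsection{Organization of the paper}

Section~\ref{sec2} recalls the learning process and states the exact recovery and singularity results. Section~\ref{sec3} gives the rates, and Section~\ref{sec4} lists what remains open. All proofs are in the Appendix.

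\section{Signal and noise in the quasi-Bayesian learning process}\label{sec2}

\subsection{The learning process}

Let $Q$ be the noise distribution. It may be any probability measure on $\R$, and $Q=\delta_0$ gives the direct problem. Let $\phi$ be the $N(0,\sigma^2)$ density, with $\sigma>0$ fixed, and let $m=\phi\ast Q$. The mixture kernel is $\phi(x-\theta)$, so that the convolution kernel is $m(y-\theta)$. Given an initial guess $G_0$ on a set $\Theta$ and a learning rate $(\alpha_n)_{n\geq1}$ in $(0,1)$, Newton's algorithm is
\begin{equation}\label{eq:newton}
G_{n+1}=(1-\alpha_{n+1})G_n+\alpha_{n+1}G_n(\cdot\mid Y_{n+1}),\qquad
G_n(\ddr\theta\mid y)=\frac{m(y-\theta)G_n(\ddr\theta)}{f_n(y)},
\end{equation}
where $f_n=m\ast G_n$. The learning process is defined by
\begin{equation}\label{eq:model}
(X_{n+1},Z_{n+1})\mid (X_{1:n},Z_{1:n})\ \sim\ (\phi\ast G_n)\otimes Q,\qquad Y_{n+1}=X_{n+1}+Z_{n+1},
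\end{equation}
for $n\geq0$. This is the construction in the proof of \citet[Proposition~2.1]{FF24}, with their tildes omitted. We write $P$ for its law and $\mathcal G_n=\sigma(Y_{1:n})$. Given the past, $Y_{n+1}$ has density $f_n$.

Our assumptions are: A1) $\Theta=[-1,1]$; A2) $n^\gamma\alpha_n$ is bounded away from zero and infinity for some $\gamma\in(1/2,1]$; A3) the support of $G_0$ is infinite. Any compact interval reduces to A1) by a change of location and scale. Under A1)--A2), $G_n$ converges $P$-a.s. to a random distribution $G$, whose law $\pi$ is the implicit prior.

\subsection{The signal determines the noise}

In a Bayesian mixture model the observations are i.i.d. given the mixing distribution. The next theorem shows that, in the learning process, they are constant given the mixing distribution.

\begin{thm}\label{th:recall}
Under A1)--A3), for every $Q$: i) there are Borel maps $\Psi_n$ such that $Y_n=\Psi_n(G)$ for all $n\geq1$, $P$-a.s.; ii) for every $l\geq1$, the whole sequence $(Y_n)_{n\geq1}$ is $P$-a.s. a Borel function of $(Y_n)_{n\geq l}$, and also of $(X_n)_{n\geq l}$; iii) the sequence $(Z_n)_{n\geq1}$ is $P$-a.s. a Borel function of $(X_n)_{n\geq1}$.
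\end{thm}

The proof is in Appendix~\ref{app:recall}. The density $\ddr G/\ddr G_0$ extends to an entire function, which is a product with one factor for each observation. The complex zeros of a factor are never removed by later updates, and we show that the zeros can be sorted into factors in only one way.

Theorem~\ref{th:recall} is compatible with the asymptotic exchangeability proved by \citet{FP20}, which is a statement about weak convergence. It does exclude any representation of the observations by means of independent noise.

\begin{cor}\label{cor:tv}
Under A1)--A3), for every probability measure $Q'$ on $\R$ that is not a point mass,
\[
\lim_{N\to\infty}\ \inf_{\mu}\ \sup_{A}\left|P(Y_{1:N}\in A)-(\mu\ast Q'^{\otimes N})(A)\right|=1,
\]
where $\mu$ ranges over the probability measures on $\R^N$ and $A$ over its Borel sets.
\end{cor}

The proof is in Appendix~\ref{app:tv}. For nondegenerate $Q$ and $Q'=Q$, the infimum covers every Bayesian deconvolution model with this noise, whatever its kernel and prior.

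\begin{remark}
Item ii) of \citet[Proposition~2.1]{FF24} describes the $Z_n$'s as independent of the $X_n$'s. What \eqref{eq:model} provides is the independence of $Z_n$ from $(X_{1:n},Z_{1:n-1})$. By Corollary~\ref{cor:tv}, for nondegenerate $Q$ no construction can make the two sequences independent while keeping the predictive densities $f_n$. The central limit theorems of that paper depend only on the law of $(Y_n)_{n\geq1}$, and are not affected.
\end{remark}

\subsection{The prior determines the noise distribution}

A Bayesian prior on the signal can be chosen without reference to the measuring instrument. The next theorem shows that the implicit prior depends on the instrument in the strongest possible sense.

\begin{thm}\label{th:singular}
Let $\pi$ and $\pi'$ be the implicit priors of two specifications $(Q,G_0,(\alpha_n))$ and $(Q',G_0',(\alpha_n'))$ satisfying A1)--A3). If $Q'$ is a translate of $Q$, $G_0'=G_0$ and $\alpha_n'=\alpha_n$ for all $n$, then $\pi=\pi'$. In every other case $\pi$ and $\pi'$ are mutually singular.
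\end{thm}

The proof is in Appendix~\ref{app:recall}. \citet{FF24} calibrate the learning rate so that the noisy recursion imitates the direct one. For nondegenerate noise, Theorem~\ref{th:singular} shows that no choice within A2) makes the two priors overlap. Moreover, the conditional law of $G$ given $Y_{1:n}$ is the implicit prior with initial guess $G_n\neq G_0$ and a shifted learning rate. It is therefore singular with respect to $\pi$.

\section{Rates of recovery}\label{sec3}

\subsection{Preliminaries}

Theorem~\ref{th:recall} rests on analytic continuation, which is severely ill-posed. It leaves open whether the effect is visible at any polynomial scale. To settle this we add two assumptions: A4) $G_0$ dominates a positive multiple of the Lebesgue measure on $\Theta$; A5) the characteristic function of $Q$ satisfies $|\widehat Q(t)|\geq ce^{-Ct^2}$ for all $t\in\R$ and some $c,C>0$. Assumption A4) implies A3), and it holds for a uniform initial guess. Assumption A5) holds for every infinitely divisible $Q$, including the Laplace and Gaussian distributions and $\delta_0$.

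\subsection{Recovery from the observations}

Let $\widehat Y_N$ be the conditional median of $Y_1$ given $Y_{2:N}$. The next theorem shows that it attains the optimal exponent.

\begin{thm}\label{th:rate}
Under A1)--A5): i) there is a constant $C$ such that, for all $N\geq2$, all Borel functions $\psi$ and all $\eta\in(0,1)$,
\[
P\left(|\psi(Y_{2:N})-Y_1|\leq\eta N^{-\gamma/2}\right)\leq\frac{C}{\log(1/\eta)};
\]
ii) for every $\epsilon>0$, as $N\to\infty$,
\[
P\left(|\widehat Y_N-Y_1|\leq N^{-\gamma/2+\epsilon}\right)\rightarrow1.
\]
\end{thm}

The proof is in Appendix~\ref{app:rate}. By conditioning on $Y_{1:k-1}$, the same rate holds for recovering any fixed $Y_k$ from the other observations up to time $N$.

In outline, the exponent arises as follows. Move $Y_1$ by $\Delta$, keep the other observations, and let $h_n$ be the resulting Hellinger change in $f_n$. The recursion dissipates relative entropy, which gives $\sum_n\alpha_nh_n^2\lesssim\Delta^2$ in mean, and so $\sum_{n\leq N}h_n^2\lesssim N^\gamma\Delta^2$. On the other hand, moving $Y_1$ displaces a complex zero, and later updates cannot move it back. We show that this forces $h_n$ to be at least of order $\Delta n^{-(1-\gamma)/2-o(1)}$, so that the first bound is nearly attained.

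\begin{cor}\label{cor:info}
Under A1)--A5), if $E\log(1+|Z_1|)<\infty$, then the mutual information between $Y_1$ and $Y_{2:N}$ satisfies
\[
I(Y_1;Y_{2:N})=\left(\frac\gamma2+o(1)\right)\log N.
\]
\end{cor}

The proof is in Appendix~\ref{app:info}. In a Bayesian mixture model with the same kernel, $Y_1$ depends on $Y_{2:N}$ only through a latent $\theta_1\in\Theta$. The same information is then at most $\frac12\log(1+\sigma^{-2})$, for every prior and every $N$.

\subsection{Recovery from the signal}

Let $\widehat Z_N$ be a conditional median of $Z_1$ given $X_{1:N}$. It uses none of the observations, yet its error decays faster than every power of $\log N$.

\begin{prp}\label{prp:signal}
Under A1)--A4), for every $Q$ and every $A>0$,
\[
|\widehat Z_N-Z_1|=o_P\left(N^{-A/\log\log N}\right).
\]
\end{prp}

The proof is in Appendix~\ref{app:signal}.

\subsection{Finite mixtures}

The next proposition shows that, for $\gamma<1$, A3) is necessary as well as sufficient for $Y_1$ to be a function of the later observations.

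\begin{prp}\label{prp:finite}
Assume A1)--A2) with $\gamma<1$, and let $G_0$ have finite support. Then the conditional law of $Y_1$ given $(Y_n)_{n\geq2}$ is $P$-a.s. equivalent to the Lebesgue measure.
\end{prp}

The proof is in Appendix~\ref{app:finite}.

\section{Discussion}\label{sec4}

Our results concern the model under which quasi-Bayesian credible sets are computed. They do not bear on the frequentist consistency of the point estimate. They show that the phrase ``signal plus noise'' describes this model one step at a time, but not jointly.

Several questions remain open. Theorem~\ref{th:rate} identifies the exponent but not the factor $N^{o(1)}$, and we have no lower bound matching Proposition~\ref{prp:signal}. Finite mixtures with $\gamma=1$ are not covered. Neither are the location-scale kernels used in the experiments of \citet{FF24}, or kernels that are not analytic, for which the argument through complex zeros is unavailable.

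\appendix
\numberwithin{equation}{section}
\section*{Appendix}
\section{Proofs}

\subsection{Preliminary results}

\subsubsection{Notation and standard facts}

Assumptions A1)--A2) are in force throughout. The positive constants $c,C$ may change from line to line. They depend on the specification and, once it has been introduced, on the level $M$.

We write $\|\nu\|_\TV=|\nu|(\Theta)$ for a signed measure $\nu$, and $\KL$ for relative entropy. Pinsker's inequality reads $\|G-G'\|_\TV^2\leq2\KL(G\|G')$. For densities $f,f'$, the Hellinger distance $h=\|\sqrt f-\sqrt{f'}\|_2$ satisfies $\|f-f'\|_1\leq2h$ and $h^2\leq\KL(f\|f')$. The map $\nu\mapsto m\ast\nu$ is injective on signed measures on $\Theta$, because $\widehat\nu$ is entire and $\widehat m$ does not vanish near zero. We also use the following facts.

\begin{itemize}
\item[(S1)] (Hadamard.) If two nonzero entire functions of order at most two have the same zeros, with multiplicities, then their ratio is $e^q$ for a polynomial $q$.

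\item[(S2)] (Lusin--Souslin; \citealp[Section~15.A]{Kec95}.) An injective Borel map from a Borel subset of a Polish space into a Polish space has a Borel image and a Borel inverse.

\item[(S3)] (Kabanov--Liptser--Shiryaev; \citealp[Chapter~VII, \S6]{Shi96}.) Let $P_1,P_2$ be laws on $\R^{\mathbb N}$ with positive predictive densities, at Hellinger distance $h_n$ at step $n$. If $\sum_nh_n^2<\infty$ $P_1$-a.s., then $P_1\ll P_2$.

\item[(S4)] For a polynomial $q$ of degree less than $j$, the absolute values of the coefficients sum to at most $C^j\|q\|_{L^2[-1,1]}$. This follows from the expansion in Legendre polynomials.

\item[(S5)] Let $V$ be a real random variable, $(\mathcal H_N)$ a filtration, $\widehat V_N$ a conditional median of $V$ given $\mathcal H_N$, and $V_N^\ast$ a conditionally independent copy of $V$ given $\mathcal H_N$. Symmetrization gives $P(|V-\widehat V_N|>t)\leq2P(|V-V_N^\ast|>t)$. If $V$ is measurable with respect to $\bigvee_N\mathcal H_N$ up to null sets, then $V-V_N^\ast\to0$ in probability, by martingale convergence applied to $\arctan V$.
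\end{itemize}

\subsubsection{The algorithm as a product of entire functions}

The function $m$ is entire, with
\begin{equation}\label{eq:growth}
|m(u+iv)|\leq e^{v^2/(2\sigma^2)}m(u),\qquad\int_\R e^{ity}m(y-z)\,\ddr y=e^{itz}\widehat m(t),
\end{equation}
for $u,v,t\in\R$ and $z\in\CC$. Indeed, both relations hold for $\phi$ and are preserved by convolution with $Q$. On $\R$, the function $m$ is positive and bounded, and it vanishes at infinity.

\begin{lem}\label{lem:env}
There are $\kappa>0$ and a function $\Lambda\geq1$ such that $\sup_{\theta\in\Theta}\int\Lambda(y)^8m(y-\theta)\,\ddr y<\infty$ and, for all $y\in\R$, $z\in\CC$ and $\theta,\theta'\in\Theta$,
\[
|m(y-z)|\leq\Lambda(y)e^{\kappa|z|^2/2}m(y-\theta),\qquad m(y-\theta')\leq\Lambda(y)m(y-\theta).
\]
\end{lem}

\begin{proof}
Let $W\sim\phi$ and $Z\sim Q$ be independent, and let $E^y$ denote expectation given $W+Z=y$. Then
\[
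m(y-z)/m(y)=e^{-z^2/(2\sigma^2)}E^ye^{zW/\sigma^2}.
\]
Put $\eta=1/(40\sigma^2)$ and $L(y)=E^ye^{\eta W^2}$. Since $|zW|/\sigma^2\leq\eta W^2+C|z|^2$, we get $|m(y-z)|\leq e^{C|z|^2}L(y)m(y)$. For $\theta\in\Theta$, Jensen's inequality gives $E^ye^{\theta W/\sigma^2}\geq1/E^ye^{-\theta W/\sigma^2}$, so that $m(y-\theta)\geq c\,m(y)/L(y)$. The two pointwise bounds follow with $\Lambda=CL^2$. Finally,
\[
\int\Lambda(y)^8m(y-\theta)\,\ddr y\leq C\int L(y)^{17}m(y)\,\ddr y\leq CEe^{17\eta W^2}<\infty.\qedhere
\]
\end{proof}

For any data sequence $(y_n)$ fed to \eqref{eq:newton}, define the entire functions
\[
\ell_n(z)=\frac{m(y_n-z)}{f_{n-1}(y_n)},\qquad B_n=1+\alpha_n(\ell_n-1),\qquad g_{a,b}=\prod_{a<i\leq b}B_i,\qquad g_n=g_{0,n}.
\]
Then $G_n=g_nG_0$. Fix $\delta\in(0,\gamma-1/2)$. For $M\geq1$, call a finite or infinite sequence \emph{$M$-regular} if, for all indices $0\leq a\leq b$ and $n$ in its range and all $z\in\CC$,
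\begin{equation}\label{eq:reg}
|g_{a,b}(z)-1|\leq\exp\left\{M(a+1)^{-\delta}e^{\kappa|z|^2}\right\}-1,\qquad\sum_{i\leq n}\Lambda(y_i)^4\leq Mn.
\end{equation}
For an infinite $M$-regular sequence, $g_n$ converges locally uniformly to an entire function $g$, and $G=gG_0$. The zeros of $g$, with multiplicities, are those of the $B_n$'s, because on any disc the products $g_{a,b}$ are uniformly close to one for large $a$. In particular $g>0$ on $\R$. Summation by parts in the second bound of \eqref{eq:reg} gives, for $N\geq2$,
\begin{equation}\label{eq:sums}
\sum_i\alpha_i^2\Lambda(y_i)^4\leq C,\qquad\sum_{i\leq N}\alpha_i\Lambda(y_i)^4\leq CN^{1-\gamma}\log N.
\end{equation}

\begin{lem}\label{lem:reg}
$P$-a.s., $(Y_n)_{n\geq1}$ is $M$-regular for all large $M$.
\end{lem}

\begin{proof}
Consider the Fock space of entire functions with norm given by $\|F\|_\kappa^2=\int_\CC|F(z)|^2e^{-2\kappa|z|^2}$, the integral being with respect to area. It is a Hilbert space, and $|F(z)|\leq Ce^{\kappa|z|^2}\|F\|_\kappa$. Lemma~\ref{lem:env} gives $\|\ell_i-1\|_\kappa\leq C\Lambda(Y_i)$, and \eqref{eq:growth} with $t=0$ gives $E(\ell_i\mid\mathcal G_{i-1})=1$. Hence $\sum_{i\leq n}i^\delta\alpha_i(\ell_i-1)$ is an $L^2$-bounded martingale in this space, and it is a.s. bounded. Also $\sum_ii^\delta\alpha_i^2\Lambda(Y_i)^2$ has finite mean. Writing $w_i=\alpha_i(\ell_i(z)-1)$ and summing by parts, we find an a.s. finite $M$ such that, for all $a,b,z$,
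\[
\Bigl|\sum_{a<i\leq b}w_i\Bigr|+\sum_{a<i\leq b}|w_i|^2\leq M(a+1)^{-\delta}e^{\kappa|z|^2}.
\]
For $|w|=r$, the power series of $(1+w)e^{-w}$ gives $|(1+w)e^{-w}-1|\leq1+(r-1)e^r\leq e^{r^2}-1$, where the last step follows by comparing derivatives. Therefore $|\prod(1+w_i)-1|\leq\exp(|\sum w_i|+\sum|w_i|^2)-1$, which proves the first bound in \eqref{eq:reg}. The second follows from the strong law for martingales, since the variables $\Lambda(Y_i)^4$ have uniformly bounded conditional second moments.
\end{proof}

\subsection{Proofs of Section~\ref{sec2}}

\subsubsection{Proofs of Theorems~\ref{th:recall} and~\ref{th:singular}}\label{app:recall}

Call $F(z)=1+\lambda m(y-z)$, with $y\in\R$ and $\lambda>0$, the \emph{$m$-factor} with parameter $(y,\lambda)$. Then $B_n=(1-\alpha_n)F_n$, where $F_n$ is the $m$-factor with parameter $(y_n,\lambda_n)$ and
\[
\lambda_n=\frac{\beta_n}{f_{n-1}(y_n)},\qquad\beta_n=\frac{\alpha_n}{1-\alpha_n}.
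\]
Divisibility refers to the ring of entire functions. Primes refer to a second specification, so that $m'=\phi\ast Q'$.

\begin{lem}\label{lem:factor}
i) Every $m$-factor has a zero. ii) An $m$-factor and an $m'$-factor that divide each other are equal. In that case $m'$ is a translate of $m$, and if $m'=m$ the two parameters agree. iii) For each $z\in\CC$, at most countably many parameters give an $m$-factor vanishing at $z$.
\end{lem}

\begin{proof}
Factors have order at most two by \eqref{eq:growth}. On $\R$ they are positive and tend to one at infinity. If two of them divide each other, their ratio is $e^q$ by (S1). On $\R$ the polynomial $\operatorname{Re}q$ tends to zero at infinity, hence vanishes. The ratio, being positive, equals one. The same argument shows that a factor without zeros would equal one, which is false. This proves i). For ii), integrating $\lambda m(y-\cdot)=\lambda'm'(y'-\cdot)$ over $\R$ gives $\lambda=\lambda'$. So $m'$ is a translate of $m$. If $m'=m$ then $y=y'$, since a density is not periodic.

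For iii), a zero $z$ is not real, and it satisfies $m(y-z)=-1/\lambda=m(y-\bar z)$. The entire function $y\mapsto m(y-z)-m(y-\bar z)$ has Fourier transform $(e^{itz}-e^{it\bar z})\widehat m(t)$, which is nonzero for small $t\neq0$. So it has countably many zeros $y$, and each of them determines $\lambda$.
\end{proof}

\begin{lem}\label{lem:sep}
Fix $m'$ and a countable set $\mathcal Z\subset\CC$. Then, $P$-a.s.: i) the zero sets of the $F_n$'s are pairwise disjoint and avoid $\mathcal Z$; ii) every $m'$-factor that divides $g$ divides one of the $F_n$'s.
\end{lem}

\begin{proof}
For $n<l$, consider the set of $y_{1:l}$ for which some $m'$-factor has a zero in common with $F_n$ and a zero in common with $F_l$. This set is a projection of a $\sigma$-compact set, hence Borel. Fix $y_{1:l-1}$. By Lemma~\ref{lem:factor} iii), countably many $m'$-factors share a zero with $F_n$, and together they have countably many zeros. Each of these is a zero of $F_l$ for only countably many $y_l$. So the set has countable sections and is Lebesgue null. Since $Y_{1:l}$ has a density, a.s. no $m'$-factor shares zeros with two different $F_n$'s.

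Applied with $m'=m$, this gives the disjointness in i). The avoidance of $\mathcal Z$ follows directly from Lemma~\ref{lem:factor} iii). Finally, if an $m'$-factor divides $g$, then each of its zeros is a zero of some $F_n$, and $n$ is the same for all of them. At these points $g$ and $F_n$ have equal multiplicities, which proves ii).
\end{proof}

Translating $Q$ translates all the $Y_n$'s and leaves the $G_n$'s unchanged. This proves the first assertion of Theorem~\ref{th:singular}. It also allows us to assume from now on that either $m'=m$ or $m'$ is not a translate of $m$.

\begin{lem}\label{lem:unique}
For two specifications satisfying A1)--A3), there are Borel sets $\Omega,\Omega'\subset\R^{\mathbb N}$, of probability one under the respective laws of the observations, with the following property. If $(y_n)\in\Omega$ and $(y_n')\in\Omega'$ yield the same limit $G$, then the specifications coincide and $y_n=y_n'$ for all $n$.
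\end{lem}

\begin{proof}
Call a pair $(u,u')$ of entire functions, both positive on $\R$, \emph{matching} if $uG_0=u'G_0'$. If there is no matching pair, then regular sequences cannot yield the same limit. Otherwise, fix a matching pair $(\bar u,\bar u')$ and let $\mathcal Z$ be the zero set of $\bar u\bar u'$. Every matching pair satisfies $u\bar u'=u'\bar u$ on the support of $G_0$, and hence on $\CC$ by A3). Thus
\begin{equation}\label{eq:match}
\text{the members of a matching pair without zeros in $\mathcal Z$ divide each other.}
\end{equation}

Let $\Omega$ consist of the sequences that are regular for some $M$ and satisfy the conclusions of Lemma~\ref{lem:sep}. Define $\Omega'$ symmetrically. We impose one more condition on $\Omega$. Let $f''_{n-1}$ be the predictive density obtained by running the primed algorithm on $y_{1:n-1}$. For $n\leq l$, the real-analytic function
\[
H_{n,l}=\beta_lf''_{n-1}-\beta_n'f_{l-1}
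\]
depends only on $y_{1:l-1}$. So, almost surely, $H_{n,l}(y_l)=0$ only if $H_{n,l}$ vanishes identically. We require this for all $n\leq l$.

Suppose now that $gG_0=g'G_0'$. By \eqref{eq:match}, $g$ and $g'$ divide each other. Hence each $F_n'$ divides some $F_l$, which in turn divides some $F_k'$. Since the primed zero sets are nonempty and disjoint, $k=n$. Lemma~\ref{lem:factor} ii) gives $m'=m$, hence $Q'=Q$, and $(y_n',\lambda_n')=(y_l,\lambda_l)$.

We prove by induction on $n$ that $l=n$, $\alpha_n'=\alpha_n$ and $G_{n-1}'=G_{n-1}$. Assume $F_i'=F_i$ for $i<n$. Then $l\geq n$, because the primed factors are distinct, and $f''_{n-1}=f'_{n-1}$. The equality $(y_n',\lambda_n')=(y_l,\lambda_l)$ gives $H_{n,l}(y_l)=0$, so $H_{n,l}$ vanishes identically. Integrating it gives $\beta_l=\beta_n'$, and then $G_{l-1}=G_{n-1}'$ by injectivity. By \eqref{eq:match}, $g_{l-1}$ has the same zeros as $g_{n-1}'$, which are those of $F_1\cdots F_{n-1}$. Since $F_n$ has a zero outside this set, $l=n$. This completes the induction.
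\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:recall}]
Apply Lemma~\ref{lem:unique} to two equal specifications. The Borel map $(y_n)\mapsto G$ is injective on $\Omega\cap\Omega'$, and (S2) gives i). For each $t$, the strong law for martingales gives
\[
\frac1N\sum_{n=l}^Ne^{itY_n}\to\widehat m(t)\widehat G(t),\qquad\frac1N\sum_{n=l}^Ne^{itX_n}\to\widehat\phi(t)\widehat G(t),\qquad P\text{-a.s.}
\]
The values of $\widehat G$ at the rationals near zero determine $G$, measurably by (S2). So ii) follows from i). Item iii) follows from ii) and $Z_n=Y_n-X_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:singular}]
Suppose that the specifications differ, after the normalization above. By Theorem~\ref{th:recall}, we may remove null sets from $\Omega$ and $\Omega'$ so that the limit maps are injective on them. Their images are Borel by (S2), carry $\pi$ and $\pi'$ respectively, and are disjoint by Lemma~\ref{lem:unique}.
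\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:tv}}\label{app:tv}

Choose $r>0$ such that $q=\sup_xQ'([x-r,x+r])<1$, and fix $k$. By Theorem~\ref{th:recall} ii) and (S5), there are functions $\psi_{N,i}$ such that the set
\[
A_N=\{y\in\R^N:\ |y_i-\psi_{N,i}(y_{k+1:N})|\leq r\text{ for all }i\leq k\}
\]
satisfies $P(Y_{1:N}\in A_N)\to1$. Under $\mu\ast Q'^{\otimes N}$, condition on all the signals and on the noise variables with index above $k$. This shows that $A_N$ has probability at most $q^k$, for every $\mu$. Hence the lower limit in the corollary is at least $1-q^k$, and $k$ is arbitrary.\qed

\subsection{Proofs of Section~\ref{sec3}}

A superscript $y$ marks a quantity computed from the modified sequence $(y,Y_2,Y_3,\ldots)$. Let $P_x$ be the law of the observations given $Y_1=x$. Put
\[
\Delta=|y-Y_1|,\qquad d_n=\KL(G_n\|G_n^y),\qquad K_n=\KL(f_n\|f_n^y),\qquad h_n=\bigl\|\sqrt{f_n}-\sqrt{f_n^y}\bigr\|_2.
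\]
With $\Lambda_i=\Lambda(Y_i)$, put also
\[
u_i=\left(\frac{f_{i-1}^y(Y_i)}{f_{i-1}(Y_i)}\right)^{1/2}\quad(i\geq2),\qquad S_n=\Delta+\sum_{i=2}^n\alpha_i\Lambda_i|u_i^{-2}-1|.
\]

\subsubsection{Proof of Theorem~\ref{th:rate}}\label{app:rate}

We need four lemmas. The first bounds the effect of changing $Y_1$ from above. The other three bound it from below.

\begin{lem}\label{lem:entropy}
Fix $x,y\in\R$. There is an adapted sequence $(\xi_n)_{n\geq2}$, with $\xi_n=0$ when $d_{n-1}=0$, such that
\begin{equation}\label{eq:xi}
d_n\leq d_{n-1}(1+\alpha_n\xi_n),\qquad|\xi_n|\leq\Lambda_n,\qquad d_{n-1}E_x(\xi_n\mid\mathcal G_{n-1})=-K_{n-1}.
\end{equation}
Consequently, for all $t>0$, and with $c$ independent of $x$ and $y$,
\begin{equation}\label{eq:diss}
\sum_{n\geq1}\alpha_{n+1}E_xK_n\leq d_1,\qquad P_x\Bigl(\sup_nd_n>e^td_1,\ (Y_n)\text{ is $M$-regular}\Bigr)\leq e^{-ct^2}.
\end{equation}
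\end{lem}

\begin{proof}
Let $H=G_{n-1}(\cdot\mid Y_n)$ and $H^y=G_{n-1}^y(\cdot\mid Y_n)$. When $d_{n-1}>0$, define $\xi_n$ by $\KL(H\|H^y)=(1+\xi_n)d_{n-1}$. The first relation in \eqref{eq:xi} is the joint convexity of $\KL$. The third is the chain rule for the joint laws $G_{n-1}(\ddr\theta)m(v-\theta)\ddr v$ and $G^y_{n-1}(\ddr\theta)m(v-\theta)\ddr v$. For the second, let $R=\ddr G_{n-1}^y/\ddr G_{n-1}$. Since $H\leq\Lambda_nG_{n-1}$ and $R-1-\log R\geq0$,
\[
\KL(H\|H^y)=\log\int R\,\ddr H-\int\log R\,\ddr H\leq\int(R-1-\log R)\,\ddr H\leq\Lambda_nd_{n-1}.
\]

Taking expectations in \eqref{eq:xi} and summing gives the first part of \eqref{eq:diss}. Next, $d_n\leq d_1\exp(\sum_{i=2}^n\alpha_i\xi_i)$. The inequality $e^{v-v^2/2}\leq1+v+v^2/2$ holds for all real $v$. Together with $E_x(\xi_i\mid\mathcal G_{i-1})\leq0$ and Lemma~\ref{lem:env}, it shows that
\[
\exp\Bigl\{s\sum_{i=2}^n\alpha_i\xi_i-s^2\sum_{i=2}^n\alpha_i^2(\Lambda_i^2+C)\Bigr\}
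\]
is a supermartingale for every $s>0$. By \eqref{eq:sums} and the maximal inequality, the probability in \eqref{eq:diss} is at most $e^{-st+Cs^2}$. Now optimize over $s$.
\end{proof}

Call $(Y_n)$ \emph{$M$-good} if it is $M$-regular, $|Y_1|\leq M$, and for every $y$ with $|y-Y_1|\leq1/M$ there is $z\in\CC$ such that
\begin{equation}\label{eq:zero}
|z|\leq M,\qquad B_1^y(z)=0,\qquad|g_n(z)|\geq|y-Y_1|/M\quad\text{for all }n\geq1.
\end{equation}

\begin{lem}\label{lem:good}
Under A3), $P$-a.s., $(Y_n)$ is $M$-good for all large $M$.
\end{lem}

\begin{proof}
If $B_1^y$ has a multiple zero, then $-f_0(y)/\beta_1$ is a critical value of $m$. There are countably many critical values, and $f_0$ is analytic and not constant, so this happens for countably many $y$. By the implicit function theorem, the pairs $(y,z)$ with $z$ a simple zero of $B_1^y$ are covered by countably many real-analytic graphs $z=\zeta(y)$ over open intervals, with $B_1^y(\zeta(y))=0$. No such $\zeta$ is constant, by Lemma~\ref{lem:factor} iii). Hence its derivative has countably many zeros.

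So, almost surely, $B_1$ has a simple zero $\zeta(Y_1)$ on a branch whose derivative at $Y_1$ is nonzero. For $y$ near $Y_1$, it follows that $|B_1(\zeta(y))|$ is at least a positive multiple of $|y-Y_1|$. By Lemma~\ref{lem:sep} i), neither the functions $g_{1,n}$ nor their locally uniform limit vanish at $\zeta(Y_1)$. They are therefore bounded away from zero near that point, uniformly in $n$. Since $g_n=B_1g_{1,n}$, the point $z=\zeta(y)$ satisfies \eqref{eq:zero} for large $M$. Lemma~\ref{lem:reg} concludes the proof.
\end{proof}

\begin{lem}\label{lem:mom}
Under A5), for every finite signed measure $\nu$ on $\Theta$ and all integers $0\leq l<j$,
\[
\Bigl|\int\theta^l\,\nu(\ddr\theta)\Bigr|\leq C^j\left(j^{j/2}\|m\ast\nu\|_1+j^{-j/2}\|\nu\|_\TV\right).
\]
\end{lem}

\begin{proof}
By A5), $|\widehat\nu(t)|\leq Ce^{Ct^2}\|m\ast\nu\|_1$. Let $q$ be the Taylor polynomial of degree $2j-1$ of $t\mapsto\widehat\nu(t\sqrt j)$. On $[-1,1]$ the remainder is at most $\|\nu\|_\TV\,j^j/(2j)!$, so that $|q|\leq C^j(\|m\ast\nu\|_1+j^{-j}\|\nu\|_\TV)$ there. By (S4), a bound of the same form holds for the $l$th coefficient of $q$, whose modulus is $|\int\theta^l\ddr\nu|\,j^{l/2}/l!$. Finally, $l!/j^{l/2}\leq j^{j/2}$.
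\end{proof}

The next lemma is deterministic, and it is the main step. For $r>0$ put $n(r)=\lceil(4Me^{\kappa r^2})^{1/\delta}\rceil$. For an $M$-regular sequence, \eqref{eq:reg} gives
\begin{equation}\label{eq:half}
|g_{a,b}(z)-1|\leq1/2\qquad\text{if }n(r)\leq a\leq b\text{ and }|z|\leq r.
\end{equation}

\begin{lem}\label{lem:key}
Assume A1)--A5), and let $\rho\geq2M$. Suppose that $(Y_n)$ is $M$-good, $(y,Y_{2:N})$ is $M$-regular, and $\Delta\leq1/M$. There are a constant $C$ not depending on $\rho$, and a constant $D$ that may also depend on $\rho$, such that for all integers $j\geq\max(\rho^2,C)$ and all $n$ with $b:=n(\sqrt j)\leq n\leq N$,
\begin{equation}\label{eq:key}
\Delta\leq C^j\left(j^{j/2}h_n+D^jj^{-j/2}S_n+D\rho^{-j}S_b\right).
\end{equation}
\end{lem}

\begin{proof}
The constant $D$ may change from line to line. Let $a=n(\rho)\leq b$. Direct expansion shows that $g_n^y-g_n=w\,(U+V)$, where
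\[
w=g_{a,b}^y\,g_{b,n},\qquad U=g_a^y\,\frac{g_{b,n}^y-g_{b,n}}{g_{b,n}},\qquad V=\frac{g_b^y-g_b}{g_{a,b}^y}.
\]
By \eqref{eq:half}, $U$ is holomorphic on the disc $|z|\leq\sqrt j$ and $V$ on the disc $|z|\leq\rho$. On the latter, $1/4\leq|w|\leq3$. All three functions are real on $\Theta$, and $w$ is positive there.

\emph{Bounds on $U$ and $V$.} For $i\geq2$ we have $B_i^y-B_i=\alpha_i\ell_i(u_i^{-2}-1)$, and so
\[
|B_i^y(z)-B_i(z)|\leq e^{\kappa|z|^2}\alpha_i\Lambda_i|u_i^{-2}-1|.
\]
Also $|B_1^y-B_1|\leq D\Delta$ on $|z|\leq\rho$, by smoothness and because $|Y_1|\leq M$. We insert these bounds in the identity
\[
g_{k,l}^y-g_{k,l}=\sum_{k<i\leq l}g_{k,i-1}^y\,(B_i^y-B_i)\,g_{i,l}.
\]
On $|z|\leq\rho$ all partial products are bounded by $D$, by \eqref{eq:reg}. Hence $|V|\leq DS_b$ there. On $|z|\leq\sqrt j$, \eqref{eq:half} gives $|g_{b,n}^y-g_{b,n}|\leq3e^{\kappa j}S_n$. On the same disc, Lemma~\ref{lem:env} and \eqref{eq:reg} give $|g_a^y|\leq(1+Mae^{\kappa j})^a\leq D^j$. Hence $|U|\leq D^jS_n$ there.

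Let $q$ be the Taylor polynomial of $U+V$ at zero, of degree $j-1$. Its coefficients are real. Cauchy's estimates, applied to $U$ and $V$ on their respective discs, give
\begin{equation}\label{eq:omega}
\omega:=\sup_{|z|\leq M}|U+V-q|\leq2M^j\left(D^jj^{-j/2}S_n+D\rho^{-j}S_b\right).
\end{equation}

\emph{Bound on $q$.} Let $\|\cdot\|$ be the norm of $L^2(G_0)$, and let $\nu=G_n^y-G_n=w(U+V)G_0$. Then $\|\nu\|_\TV\leq3(\|q\|+\omega)$ and $\|m\ast\nu\|_1\leq2h_n$. By (S4) and A4), the absolute values of the coefficients of $q$ sum to at most $C^j\|q\|$. Hence, by Lemma~\ref{lem:mom},
\begin{align*}
\tfrac14\|q\|^2\leq\int wq^2\,\ddr G_0&\leq\Bigl|\int q\,\ddr\nu\Bigr|+3\omega\|q\|\\
&\leq C^j\|q\|\left\{j^{j/2}h_n+j^{-j/2}(\|q\|+\omega)\right\}+3\omega\|q\|.
\end{align*}
For $j$ large enough that $C^jj^{-j/2}\leq1/8$, we obtain $\|q\|\leq C^jj^{j/2}h_n+C\omega$.

\emph{Evaluation at the displaced zero.} Take $z$ from \eqref{eq:zero}. Since $g_n^y(z)=0$,
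\[
\Delta/M\leq|g_n^y(z)-g_n(z)|\leq3(|q(z)|+\omega)\leq3\left\{(CM)^j\|q\|+\omega\right\}.
\]
The bound on $\|q\|$ and \eqref{eq:omega} now give \eqref{eq:key}.
\end{proof}

Let $p_N$ be the conditional density of $Y_1$ given $Y_{2:N}$. It is positive, and
\begin{equation}\label{eq:ratio}
\frac{p_N(y)}{p_N(Y_1)}=\frac{f_0(y)}{f_0(Y_1)}\prod_{i=2}^Nu_i^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:rate} i)]
Take $y=Y_1+t$, and let $R_t=p_N(Y_1)/p_N(Y_1+t)$. Then $ER_t^{-1}=1$. By \eqref{eq:ratio}, \eqref{eq:diss} and A2),
\[
E\log R_t=\KL(f_0\|f_0(\cdot+t))+\sum_{n=1}^{N-1}EK_n\leq\KL(f_0\|f_0(\cdot+t))+CN^\gamma Ed_1.
\]
By convexity, $d_1\leq\KL(G_0(\cdot\mid Y_1)\|G_0(\cdot\mid Y_1+t))$. The chain rule and the data-processing inequality give
\[
\KL(f_0\|f_0(\cdot+t))+E\,\KL\bigl(G_0(\cdot\mid Y_1)\|G_0(\cdot\mid Y_1+t)\bigr)=\KL(m\|m(\cdot+t))\leq\frac{t^2}{2\sigma^2}.
\]
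Hence $E\log^+R_t\leq E\log R_t+ER_t^{-1}\leq CN^\gamma t^2+1$. With $r=N^{-\gamma/2}$, Jensen's inequality gives
\[
1\geq\int_0^rp_N(Y_1+t)\,\ddr t\geq rp_N(Y_1)\exp\Bigl\{-\frac1r\int_0^r\log R_t\,\ddr t\Bigr\}.
\]
It follows that
\begin{equation}\label{eq:peak}
\sup_NE\log^+\left(N^{-\gamma/2}p_N(Y_1)\right)\leq C.
\end{equation}
The event $\{|\psi(Y_{2:N})-Y_1|\leq\eta r,\ rp_N(Y_1)\leq\eta^{-1/2}\}$ has conditional probability at most $2\eta^{1/2}$ given $Y_{2:N}$. By \eqref{eq:peak}, $P(rp_N(Y_1)>\eta^{-1/2})\leq C/\log(1/\eta)$. Adding the two bounds proves i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate} ii)]
Given the whole sequence $(Y_n)$, draw $Y^\ast$ from $p_N$. Then $(Y^\ast,Y_{2:N})$ has the same law as $Y_{1:N}$. Fix $\epsilon\in(0,1/2)$. By (S5), it suffices to show that $P(|Y^\ast-Y_1|>N^{-\gamma/2+7\epsilon})\to0$.

Put $\tau=N^{\gamma/2}\Delta$. Let $A(y)$ be the event that $(Y_n)$ is $M$-good, $(y,Y_{2:N})$ is $M$-regular, and
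\[
\max\{p_N(Y_1),p_N(y)\}\leq MN^{\gamma/2},\qquad\Delta\leq1/M,\qquad\tau\geq N^{7\epsilon}.
\]
Take $y=Y^\ast$. By Lemma~\ref{lem:good}, \eqref{eq:peak} and the equality in law, the conditions of goodness, regularity and bounded density fail with a probability that tends to zero as $M\to\infty$, uniformly in $N$. For fixed $M$, Theorem~\ref{th:recall} and (S5) give $P(|Y^\ast-Y_1|>1/M)\to0$. It is therefore enough to prove that, for fixed $M$ and uniformly in $|x|\leq M$,
\begin{equation}\label{eq:goal}
\int E_x\left[1_{A(y)}\,p_N(y)\right]\ddr y\rightarrow0.
\end{equation}

Only values of $y$ with $N^{-\gamma/2}\leq\Delta\leq1$ contribute. For them $d_1\leq\int(g_1-g_1^y)^2/g_1^y\,\ddr G_0\leq C\Delta^2$, since $g_1^y\geq1-\alpha_1$ on $\Theta$. Let $T=\sum_{i\geq2}\alpha_i(u_i-1)^2$. Since $E_x((u_i-1)^2\mid\mathcal G_{i-1})=h_{i-1}^2\leq K_{i-1}$, \eqref{eq:diss} gives $E_xT\leq C\Delta^2$. We split $A(y)$ into three parts.

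\emph{First part: $\sup_nd_n>d_1\exp\{(\log N)^{2/3}\}$.} By \eqref{eq:diss}, its contribution to \eqref{eq:goal} is at most $CN^{\gamma/2}\exp\{-c(\log N)^{4/3}\}$, which tends to zero.

\emph{Second part: $T>\Delta^2\tau N^\epsilon$.} By Markov's inequality, its contribution is at most
\[
CN^{\gamma/2}\int_{N^{-\gamma/2}}^1\frac{\ddr\Delta}{\Delta N^{\gamma/2+\epsilon}}\leq CN^{-\epsilon}\log N\rightarrow0.
\]

\emph{Third part: neither inequality holds.} All the estimates below hold for large $N$, uniformly on this event. Since $u_i^{-2}\leq\Lambda_i$, we have $|u_i^{-2}-1|\leq2\Lambda_i|u_i-1|$. The Cauchy--Schwarz inequality and \eqref{eq:sums} give
\[
S_N\leq\Delta+2\Bigl(T\sum_{i\leq N}\alpha_i\Lambda_i^4\Bigr)^{1/2}\leq s\Delta,\qquad s:=\tau^{1/2}N^{(1-\gamma)/2+\epsilon}\in[1,N].
\]
Let $j$ be the least integer with $j^{j/2}\geq sN^\epsilon$. Then $j$ is of exact order $\log N/\log\log N$, and $j^{j/2}\leq(ej)^{1/2}sN^\epsilon$. In particular, the $j$th power of any constant is $N^{o(1)}$, and $b=n(\sqrt j)\leq C^j\leq N/2$.

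By Lemma~\ref{lem:env}, Pinsker's inequality and $(\log N)^{2/3}\leq j$,
\[
|u_i^{-2}-1|\leq\Lambda_i\|G_{i-1}-G_{i-1}^y\|_\TV\leq\Lambda_i(2d_{i-1})^{1/2}\leq C\Lambda_ie^{j}\Delta.
\]
Since $\sum_{i\leq b}\Lambda_i^2\leq Mb$, we get $S_b\leq C_1^j\Delta$, with $C_1$ not depending on $\rho$. Now apply Lemma~\ref{lem:key} with $\rho=\max(2M,2CC_1)$, where $C$ is the constant in \eqref{eq:key}. For $N/2\leq n\leq N$,
\[
\Delta\leq C^jj^{j/2}h_n+(CD)^jN^{-\epsilon}\Delta+D2^{-j}\Delta.
\]
The last two terms are $o(\Delta)$. Thus $h_n\geq\Delta/(sN^{2\epsilon})$, and
\begin{equation}\label{eq:hell}
\sum_{n=1}^{N-1}h_n^2\geq\frac N3\cdot\frac{\tau^2N^{-\gamma}}{\tau N^{1-\gamma+6\epsilon}}=\frac{\tau}{3N^{6\epsilon}}\geq\frac{N^\epsilon}3.
\end{equation}
On $A(y)$, \eqref{eq:ratio} gives $p_N(y)\leq(MN^{\gamma/2}p_N(y))^{1/2}\leq CN^{\gamma/2}\prod_{i=2}^Nu_i$. Since $E_x(u_i\mid\mathcal G_{i-1})=1-h_{i-1}^2/2$, the product $\prod_{i=2}^Nu_i\exp(h_{i-1}^2/2)$ has mean at most one. By \eqref{eq:hell}, the third part contributes at most $CN^{\gamma/2}\exp(-N^\epsilon/6)$. This proves \eqref{eq:goal}.
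\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:info}}\label{app:info}

Let $J_N=\log\{p_N(Y_1)/f_0(Y_1)\}$, so that $I(Y_1;Y_{2:N})=EJ_N$. Comparison with a Cauchy density and the moment condition give $-E\log f_0(Y_1)<\infty$. Hence $EJ_N\leq(\gamma/2)\log N+C$, by \eqref{eq:peak}. Conversely, for small $\epsilon>0$,
\[
P\left(|\widehat Y_N-Y_1|\leq N^{-\gamma/2+\epsilon},\ p_N(Y_1)\leq N^{\gamma/2-2\epsilon}\right)\leq2N^{-\epsilon}.
\]
By Theorem~\ref{th:rate} ii) and the boundedness of $f_0$, it follows that $J_N\geq(\gamma/2-3\epsilon)\log N$ with probability tending to one. The negative part of $J_N$ has mean at most $Ee^{-J_N}=1$. This gives the lower bound.\qed

\subsubsection{Proof of Proposition~\ref{prp:signal}}\label{app:signal}

Let $j=\lfloor\log N/(2\log\log N)\rfloor$, and let $H_l(x)=E(x+iW)^l$ with $W\sim\phi$. For $\theta\in\Theta$ and $l<j$, these Hermite polynomials satisfy
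\[
\int H_l(x)\phi(x-\theta)\,\ddr x=\theta^l,\qquad\int H_l(x)^2\phi(x-\theta)\,\ddr x\leq(Cj)^j,
\]
and $(Cj)^j\leq N^{1/2}$ for large $N$. So $H_l(X_n)$ has conditional mean $\int\theta^l\ddr G_{n-1}$ given the past. Moreover, $\int\theta^l\ddr G_n$ is a martingale with increments bounded by $2\alpha_n$. Hence
\[
E\Bigl|\frac1N\sum_{n\leq N}H_l(X_n)-\int\theta^l\,\ddr G\Bigr|\leq N^{-1/4}+CN^{1/2-\gamma}.
\]
Let $(Y_n^\ast)$ be a conditionally independent copy of the whole sequence $(Y_n)$ given $X_{1:N}$, with limit $G^\ast=g^\ast G_0$. The last display also holds for $G^\ast$. So there is $c>0$ such that, with probability tending to one, $|\int\theta^l\,\ddr(G^\ast-G)|\leq N^{-c}$ for all $l<j$.

Work on this event, and suppose that both sequences are $M$-good and $|Y_1^\ast-Y_1|\leq1/M$. By Lemma~\ref{lem:good}, Theorem~\ref{th:recall} and (S5), the excluded probability vanishes as $N\to\infty$ and then $M\to\infty$. Fix $\rho\geq2M$, and let $q$ be the Taylor polynomial of $g^\ast-g$ of degree $j-1$. By \eqref{eq:reg} and Cauchy's estimates,
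\[
\omega:=\sup_{|z|\leq M}|g^\ast-g-q|\leq D(M/\rho)^j,
\]
with $D$ depending on $M$ and $\rho$. By (S4) and A4), in the norm of $L^2(G_0)$,
\[
\|q\|^2\leq\Bigl|\int q\,\ddr(G^\ast-G)\Bigr|+\omega\|q\|\leq(C^jN^{-c}+\omega)\|q\|.
\]
Take $z$ from \eqref{eq:zero} with $y=Y_1^\ast$, and let $n\to\infty$ there. Since $g^\ast(z)=0$,
\[
|Y_1^\ast-Y_1|\leq M|g^\ast(z)-g(z)|\leq C^j(N^{-c}+D\rho^{-j}),
\]
where $C$ does not depend on $\rho$. For $\rho$ large enough, the right-hand side is $o(N^{-A/\log\log N})$. Since $Y_1^\ast-X_1$ is a conditionally independent copy of $Z_1$ given $X_{1:N}$, (S5) concludes the proof.\qed

\subsubsection{Proof of Proposition~\ref{prp:finite}}\label{app:finite}

Fix $x,y\in\R$ and work under $P_x$. In this proof the constants may be random. We claim that $\sum_nd_n<\infty$ a.s. This is clear if some $d_n$ vanishes, so assume that none does. The martingale $\sum_i\alpha_i\{\xi_i-E_x(\xi_i\mid\mathcal G_{i-1})\}$ is bounded in $L^2$. So \eqref{eq:xi} gives
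\begin{equation}\label{eq:fin}
d_n\leq C\exp\Bigl\{-\sum_{i=2}^n\alpha_iK_{i-1}/d_{i-1}\Bigr\}.
\end{equation}
By Lemma~\ref{lem:reg}, applied to the process started at $G_1$, the masses of $G_n$ on the support of $G_0$ stay bounded away from zero. Since $d_n$ is bounded, so do those of $G_n^y$. The map $\nu\mapsto m\ast\nu$ is injective on the finite-dimensional space of signed measures on this support. Therefore
\[
d_n\leq C\|G_n-G_n^y\|_\TV^2\leq C\|f_n-f_n^y\|_1^2\leq CK_n.
\]
Now \eqref{eq:fin} yields $d_n\leq C\exp(-cn^{1-\gamma})$, which proves the claim.

Since $h_n^2\leq K_n\leq d_n$, (S3) shows that the law of $(Y_n)_{n\geq2}$ under $P_x$ is absolutely continuous with respect to its law under $P_y$, for all $x$ and $y$. The joint law of $Y_1$ and $(Y_n)_{n\geq2}$ is therefore equivalent to the product of its marginals. As $f_0>0$, the proposition follows.\qed

\end{document}
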